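# Optimal accuracy of Moran particle approximations with a given number of selection jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Moran particle system of Del Moral and Miclo approximates a Feynman–Kac flow with $\mathbb L^1$ error $O(N^{-1/2})$, uniformly over a bounded time interval and over the unit ball of Lipschitz test functions. We determine how far this rate can be improved when the mutations stay independent and only the selection and the initial sample may be changed. The mutation is a Brownian motion with smooth drift on a compact connected manifold of dimension $d$. The fitness is smooth in space and bounded together with its gradient, and the initial density is bounded above and below.

With $K\geqslant\sqrt N$ extra selections on average, the best error has order $N^{-1/2}(N/K^2)^{1/(d+4)}$, as long as $K\leqslant N^{1+2/d}(\log N)^{-1/2-2/d}$. For larger $K$ it has order $N^{-1/2-1/d}$, up to a factor $(\log N)^{1/d}$. In particular, when the mean total number of jumps is limited to a large enough multiple of $N$, the optimal exponent is $\frac12+\frac1{d+4}$. The lower bound holds for all nonanticipating rules, even those which know the flow and may move particles anywhere.

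*Keywords:* Moran particle systems; Feynman–Kac formulae; Optimal selection; Quantitative weak propagation of chaos; Lower bounds

## 1. Introduction

### 1.1. Motivations

Del Moral and Miclo (2000a) approximate Feynman–Kac formulae by $N$ equally weighted particles in continuous time. The particles move independently, and at a total rate proportional to $N$ one of them is replaced by a copy of another. The $\mathbb L^1$ error is at most $C_T|||\varphi|||/\sqrt N$ at every time of $[0,T]$. For Riemannian diffusions, $|||\cdot|||$ is the bounded Lipschitz norm.

For that algorithm the exponent $1/2$ is exact, since a central limit theorem holds (Del Moral and Miclo, 2000b). Later estimates improve the dependence on $T$ and keep the exponent (Rousset, 2006; Arnaudon and Del Moral, 2020; Journel and Rousset, 2024). Chopin et al. (2022) compare other continuous time selection rules through their total jump rates.

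In discrete time, sorted resampling lowers the variance of the selection step to order $N^{-1-2/d}$ (Gerber et al., 2019; Li et al., 2022), but it leaves the mutation variance, of order $1/N$. Sequential quasi-Monte Carlo goes below this order by making the mutations dependent (Gerber and Chopin, 2015). In this way Li et al. (2022) obtain the error $N^{-1/2-2/(d(d+4))}$, for $d\geqslant2$ and a fixed number of steps.

One could thus expect independent mutations to impose the exponent $1/2$. We show that they do not, because selection can cancel the noise of earlier mutations, and we find the number of jumps that this requires. We know of no earlier determination of this tradeoff.

The answer can be guessed as follows. A cell of diameter $\ell$ holds about $N\ell^d$ particles, and in a time $\ell^2$ the mutations change this number by about $(N\ell^d)^{1/2}$. Undoing these changes in all cells and all time windows takes $\sqrt N\ell^{-2-d/2}$ jumps. Only the noise of the last windows then remains, and its effect on a Lipschitz function is $\ell/\sqrt N$.

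The difficulty is that each correction moves much more mass than the accuracy sought, so a small relative bias can ruin it. We make it exactly unbiased by deciding it one window in advance, and by using the fresh Brownian increments as proposals in a rejection step.

Several ingredients have antecedents. Independent samples can beat the Monte Carlo rate after reweighting (Delyon and Portier, 2016) or online thinning (Dwivedi et al., 2019). Division by a known conditional proposal density is used in marginal particle filters (Klaas et al., 2005). Testing against bumps with random signs is the method of Bakhvalov (1959).

Section 2 contains the hypotheses and some tools. The particle system is built in Section 3 and analysed in Section 4. Section 5 proves the lower bound.

### 1.2. Description of the steered Moran models and statement of the results

Let $X$ be a diffusion on a compact manifold $E$ of dimension $d$, with generators $(L_t)$ and initial law $\eta_0$. Given a fitness $0\leqslant U\leqslant\lambda$ and a horizon $T>0$, the flow to be approximated is

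$$\eta_t(\varphi)=\frac{\mathbb E[\varphi(X_t)\exp\int_0^tU_s(X_s)\,ds]}{\mathbb E[\exp\int_0^tU_s(X_s)\,ds]},\qquad 0\leqslant t\leqslant T. \tag{1}$$

Fix a stochastic differential equation with smooth coefficients and generators $(L_t)$. On a filtered probability space, take Brownian motions $W^1,\dots,W^N$, and a Poisson measure on $(0,T]\times\{1,\dots,N\}^2\times[0,\lambda]$ with intensity $N^{-1}dt\,dv$ for each pair of indices. These objects are independent and adapted, and their increments after time $s$ are jointly independent of $\mathcal F_s$.

Let $V:[0,T]\times E\to[0,\lambda]$ be measurable. A *steered system with fitness $V$* is an adapted càdlàg process $\xi=(\xi^1,\dots,\xi^N)$, with arbitrary initial law and finitely many jumps, which evolves as follows.

- Between its jumps, $\xi^i$ solves the equation driven by $W^i$.
- At an atom $(t,i,j,v)$ of the Poisson measure, $\xi^i$ jumps to $\xi^j_{t-}$ if $v<V_t(\xi^j_{t-})$.
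- Any other displacement of a particle is an *extra jump*. If it occurs at the time of an atom, it is performed second.

We denote by $J_t$ the number of extra jumps in $(0,t]$, each displaced particle being counted. A jump is a *selection* if it lands on another particle. The system of Del Moral and Miclo has $V=U$, $J=0$ and initial law $\eta_0^{\otimes N}$. The case $V=0$ covers all nonanticipating selection rules.

Put

$$\eta^N_t=\frac1N\sum_{i=1}^N\delta_{\xi_t^i},\qquad |||\varphi|||=\max(\|\varphi\|,\|\nabla\varphi\|),\qquad \mathscr D=\{\varphi\in C^\infty(E):|||\varphi|||\leqslant1\},$$

where $\|\cdot\|$ is the supremum norm. We study the quantity bounded in Theorem 4.2 of Del Moral and Miclo (2000a),

$$\mathcal E(\xi)=\sup_{0\leqslant t\leqslant T}\ \sup_{\varphi\in\mathscr D}\ \mathbb E|\eta^N_t(\varphi)-\eta_t(\varphi)|. \tag{2}$$

Finally set $h(N,0)=1$ and, for $K>0$,

$$h(N,K)=\min\big\{1,(N/K^2)^{1/(d+4)}\big\}. \tag{3}$$

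**Theorem 1.1.** *Under hypotheses* (H1)–(H3) *of Section 2, there are constants $c,C>0$ such that the following holds for all $N\geqslant2$ and $K\geqslant0$.*

(a) *Every steered system with $\mathbb EJ_T\leqslant K$, whatever its fitness $0\leqslant V\leqslant\lambda$, satisfies*

$$\mathcal E(\xi)\geqslant\frac c{\sqrt N}\max\big\{h(N,K),\,N^{-1/d}\big\}.$$

(b) *There is a steered system with fitness $U$, all of whose jumps are selections, such that $\mathbb EJ_T\leqslant K$ and*

$$\mathcal E(\xi)\leqslant\frac C{\sqrt N}\max\big\{h(N,K),\,(\log N/N)^{1/d}\big\}.$$

The two bounds have the same order when $K\leqslant N^{1+2/d}(\log N)^{-1/2-2/d}$. They also show that the Moran system can be steered to an error $o(N^{-1/2})$ if and only if $K/\sqrt N\to\infty$.

**Corollary 1.2.** *Assume* (H1)–(H3) *and fix $\kappa>\lambda T$. Consider all systems of $N$ independently driven $L$-diffusions, with any initial law, subject to nonanticipating selections whose mean total number on $[0,T]$ is at most $\kappa N$. The infimum of $\mathcal E(\xi)$ over these systems lies between two positive constant multiples of*

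$$N^{-\frac12-\frac1{d+4}}.$$

**Proof.** Apply (a) with $V=0$ and $K=\kappa N$. Apply (b) with $K=(\kappa-\lambda T)N$, noting that the Poisson measure has $\lambda TN$ atoms on average. □

The rule in (b) starts from a stratified sample and has memory. It uses the transition densities of $X$, and it evaluates $U$ only at the particles. It is given neither $\eta_t$ for $t>0$ nor the test function. Cost means the number of jumps throughout, and we make no claim about arithmetic complexity.

## 2. Hypotheses and preliminary results

We work with the Riemannian diffusions of Del Moral and Miclo (2000a, Section 5.3.2).

(H1) *$E$ is a compact connected smooth Riemannian manifold without boundary, of dimension $d\geqslant1$, and $L_t=\frac12\Delta+\langle b_t,\nabla\cdot\rangle$ with $b$ smooth in time and space.*

(H2) *$U$ is measurable and nonnegative. For $t\leqslant T$, $U_t\in C^\infty(E)$ and $|||U_t|||\leqslant\lambda$.*

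(H3) *$\eta_0$ has a density bounded above and below by positive constants.*

The Riemannian volume is written $dx$ or $|\cdot|$. Positive constants $c,C$ may change from line to line. They depend only on $E,b,T,\lambda$ and the bounds in (H3).

Let $P_{s,t}$ be the semigroup of $X$ and $p_{s,t}(x,y)$ its smooth density. For $0\leqslant s<t\leqslant T$ we use the classical estimates

$$p_{s,t}+\sqrt{t-s}\,\big(|\nabla_xp_{s,t}|+|\nabla_yp_{s,t}|\big)\leqslant \frac{C}{(t-s)^{d/2}}\exp\Big(-\frac{\operatorname{dist}(x,y)^2}{C(t-s)}\Big), \tag{4}$$

$$p_{s,t}(x,y)\geqslant c(t-s)^{-d/2}\quad\text{if }\operatorname{dist}(x,y)\leqslant2\sqrt{t-s}, \tag{5}$$

$$|\nabla P_{s,t}\psi|^2\leqslant CP_{s,t}(|\nabla\psi|^2),\qquad\psi\in C^\infty(E). \tag{6}$$

For (4) and (5), see Friedman (1964) and Aronson (1967), applied in local charts. Inequality (6) is the commutation estimate obtained in the proof of Proposition 5.3 of Del Moral and Miclo (2000a). By (4), (5) and (H3), the densities of $\eta_0P_{0,t}$ lie in $[c,C]$ for $t\leqslant T$. By (1), so do those of $\eta_t$.

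Consider a scale $0<\ell\leqslant\ell_0$. The constant $\ell_0$ is small, with $\ell_0^2\leqslant\min(1,T/2)$ and $e^{2\lambda\ell_0^2}\leqslant2$. We may decrease it later without changing the constants already obtained. Set

$$\nu=N\ell^d.$$

Every smooth $\psi$ satisfies

$$\iint_{\operatorname{dist}(y,z)\leqslant5\ell}(\psi(z)-\psi(y))^2\,dy\,dz\leqslant C\ell^{d+2}\int|\nabla\psi|^2. \tag{7}$$

Indeed, write $z=\exp_yv$, bound the integrand by $25\ell^2\int_0^1|\nabla\psi|^2(\exp_y rv)\,dr$, and use the invariance of $dy\,dv$ under the geodesic flow.

Choose a maximal $\ell$-separated set $(z_a)_{a\in S}$ and a Voronoi partition $(Q_a)$, so that $B(z_a,\ell/2)\subset Q_a\subset B(z_a,\ell)$. The cells have volume of order $\ell^d$, and their number is of order $\ell^{-d}$. Write $a\sim a'$ if $0<\operatorname{dist}(z_a,z_{a'})\leqslant3\ell$. This graph is connected, and its degrees are bounded by a constant $D$. Points of equal or neighbouring cells are at distance at most $5\ell$.

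We also fix smooth bumps with $1_{B(z_a,\ell/8)}\leqslant\phi_a\leqslant1_{B(z_a,\ell/4)}$, and a smooth partition of unity $(\chi_a)$ subordinate to the balls $B(z_a,2\ell)$. All their gradients are bounded by $C/\ell$.

The local estimates will use the norm defined by

$$[\psi]^2=\max\Big\{\|\psi\|^2,\ \ell^2\|\nabla\psi\|^2,\ \ell^{2-d}\int(\psi^2+|\nabla\psi|^2)\Big\}.$$

**Lemma 2.1.** (i) *We have $[\phi_a]\leqslant C$ and $[P_{s,t}\psi]\leqslant C[\psi]$.*

(ii) *Let $t-s=\ell^2$. Then $[\ell^dp_{s,t}(\cdot,y)]\leqslant C$ for all $y$. Moreover $[P_{s,t}f]\leqslant C$ for every measurable $f$ with $\|f\|\leqslant1$ and $\int f^2\leqslant\ell^d$.*

**Proof.** The bounds on $\phi_a$ and $p_{s,t}$ follow from their definition and (4). Let $k(x,y)$ be the right side of (4). Its integral in either variable is at most $C$, so $\int P_{s,t}f\leqslant C\int f$ for $f\geqslant0$. With (6) and Jensen's inequality, this proves (i).

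If $t-s=\ell^2$, then $|P_{s,t}f|+\ell|\nabla P_{s,t}f|\leqslant\int k(\cdot,y)|f(y)|\,dy$. The kernel $k$ has norm at most $C$ on both $\mathbb L^\infty$ and $\mathbb L^2$, which proves (ii). □

The next lemma lets us carry an excess of mass along the edges of the graph. It rests on elementary properties of electrical networks (see Lyons and Peres, 2016, Chapter 2).

**Lemma 2.2.** *There are bounded functions $w_{aa'}=-w_{a'a}$, for $a\sim a'$, such that $[P_{s,s+\ell^2}w_{aa'}]\leqslant C$ and, for every integrable $g$ with $\int g=0$,*

$$\sum_{a':\,a'\sim a}\int w_{aa'}\,g=\int_{Q_a}g.$$

**Proof.** The graph Laplacian $\Lambda w(k)=\sum_{k'\sim k}(w(k)-w(k'))$ is symmetric, and its range consists of the vectors with sum zero. Let $w$ solve $\Lambda w=1_a-1_{a'}$. Fix its additive constant by requiring $\tilde w=\sum_kw(k)\chi_k$ to have integral zero, and put $w_{aa'}=\sum_kw(k)1_{Q_k}$. This is antisymmetric in $(a,a')$.

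Let $v$ solve $\Lambda v(k)=\int_{Q_k}g$. Then $\int w_{aa'}g=\langle w,\Lambda v\rangle=v(a)-v(a')$. Summing over $a'$ gives the identity.

The energy $\mathcal Q=\sum_{\text{edges }kk'}(w(k)-w(k'))^2$ satisfies

$$\mathcal Q=\langle w,\Lambda w\rangle=w(a)-w(a')\leqslant\mathcal Q^{1/2},$$

so $\mathcal Q\leqslant1$. The maximum principle gives $w(a')\leqslant w\leqslant w(a)$, whence $\|\tilde w\|\leqslant1$. On $Q_k$ we have

$$|w_{aa'}-\tilde w|+\ell|\nabla\tilde w|\leqslant C\max_{k'\sim k}|w(k')-w(k)|.$$

The left side is therefore bounded by $C$, and its square has integral at most $C\ell^d$ over $E$. The Poincaré inequality on $E$ now yields $[\tilde w]\leqslant C$. Apply Lemma 2.1(i) to $\tilde w$ and Lemma 2.1(ii) to $w_{aa'}-\tilde w$. □

An i.i.d. initial sample already has an error of order $N^{-1/2}$. We replace it by a stratified one.

**Lemma 2.3.** *If $\nu$ exceeds a suitable constant, there are probabilities $\mu_1,\dots,\mu_N$ on $E$ such that*

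$$\sum_i\mu_i=N\eta_0,\qquad\sum_i\mu_i(dy)\mu_i(dz)\leqslant CN\ell^{-d}1_{\{\operatorname{dist}(y,z)\leqslant5\ell\}}\,dy\,dz.$$

**Proof.** Walking around a spanning tree gives a path $a_1\sim a_2\sim\cdots$ which visits each vertex $a$ a number $n(a)\in[1,D+1]$ of times. Divide $[0,1)$ into consecutive intervals of lengths $\eta_0(Q_{a_j})/n(a_j)$. For $v$ in the $j$th interval put $\pi_v=\eta_0(\cdot\mid Q_{a_j})$, and set $\mu_i=N\int_{(i-1)/N}^{i/N}\pi_v\,dv$. These measures sum to $N\eta_0$.

The intervals have length at least $c\ell^d\geqslant1/N$. Hence each $\mu_i$ is carried by two neighbouring cells, and its density is at most $C\ell^{-d}$. Use these two facts for the factor $\mu_i(dz)$, then sum over $i$. □

By Proposition 2.4 of Del Moral and Miclo (2000a), the flow solves

$$\eta_t(\varphi)=\eta_0(P_{0,t}\varphi)+\int_0^t\eta_s\big((U_s-\eta_s(U_s))P_{s,t}\varphi\big)\,ds.$$

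We define the *residual* of a particle system in this equation by

$$e_t(\varphi)=\eta_t^N(\varphi)-\eta_0(P_{0,t}\varphi)-\int_0^t\eta^N_s\big((U_s-\eta^N_s(U_s))P_{s,t}\varphi\big)\,ds. \tag{8}$$

It is a signed measure determined by the past of the particles. It satisfies $e_t(1)=0$ and $|e_t(\varphi)|\leqslant(2+\lambda T)\|\varphi\|$. The following lemma is the Gronwall step in Theorem 4.2 of the same paper.

**Lemma 2.4.** *We have $\mathcal E(\xi)\leqslant C\sup_{t\leqslant T}\sup_{\varphi\in\mathscr D}\mathbb E|e_t(\varphi)|$.*

**Proof.** Put $I_t(f)=\mathbb E|\eta^N_t(f)-\eta_t(f)|$. For $\varphi\in\mathscr D$, subtracting the two equations gives

$$I_t(\varphi)\leqslant\mathbb E|e_t(\varphi)|+\int_0^t\big(I_s(U_sP_{s,t}\varphi)+\lambda I_s(P_{s,t}\varphi)+I_s(U_s)\big)\,ds.$$

The three functions in the integral belong to $C\mathscr D$, by (6) and (H2). The map $t\mapsto\sup_{\mathscr D}I_t$ is bounded, and it is measurable because $\mathscr D$ is separable for $\|\cdot\|$. Gronwall's lemma applies. □

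## 3. The steered particle system

In Sections 3 and 4 we assume that

$$\ell\leqslant\ell_0,\qquad M=T/\ell^2\in\mathbb N,\qquad\nu\geqslant A\log N, \tag{9}$$

where $A$ is a large constant. Put $t_n=n\ell^2$, $P_n=P_{t_n,t_{n+1}}$ and $p_n=p_{t_n,t_{n+1}}$. The particles start independently, with the laws $\mu_i$ of Lemma 2.3. They follow the Moran dynamics with fitness $U$, and extra jumps occur only at the times $t_n$.

At time $t_n$, for $n<M$, we form the functions

$$\rho_n(y)=\eta^N_{t_n}(p_n(\cdot,y)),\qquad g_n(y)=e_{t_n}(p_n(\cdot,y)),$$

$$\Theta_n(y,z)=\begin{cases}(g_n(y)-g_n(z))/|Q_a|&\text{on }Q_a\times Q_a,\\ e_{t_n}(P_nw_{aa'})/(|Q_a||Q_{a'}|)&\text{on }Q_a\times Q_{a'},\ a\sim a',\\ 0&\text{elsewhere.}\end{cases} \tag{10}$$

The function $\Theta_n$ is antisymmetric. Since $\int g_n=0$ and $e_{t_n}(P_nf)=\int fg_n$, Lemma 2.2 gives $\int\Theta_n(y,z)\,dz=g_n(y)$. Its positive part therefore satisfies

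$$\iint\Theta_n^+(y,z)\,(\psi(z)-\psi(y))\,dy\,dz=-e_{t_n}(P_n\psi). \tag{11}$$

Thus moving mass according to $\Theta_n^+$ at time $t_{n+1}$ cancels all that is left of $e_{t_n}$.

To do this by selections we need enough particles in every cell. Choose constants $c_0,C_0$ such that $\eta_0P_{0,t}(\phi_a)\geqslant c_0\ell^d$ and the density of $\eta_0P_{0,t}$ is at most $C_0$, for all $t\leqslant T$. Set

$$\alpha=\tfrac12c_0e^{-\lambda T},\qquad\beta=e^{\lambda T}(C_0+1)+1,\qquad q=\Big\lfloor\frac{\alpha\nu}{2D+2}\Big\rfloor .$$

For $A$ large we have $q\geqslant\alpha\nu/(4D+4)$. With a constant $\theta\in(0,1]$ fixed below, call the index $n$ *good* if

$$\min_a\eta^N_{t_n}(Q_a)\geqslant\alpha\ell^d,\qquad\|\rho_n\|\leqslant\beta,\qquad\ell^d\|\Theta_n\|\leqslant\theta. \tag{12}$$

Let $\sigma$ be the first index in $\{0,\dots,M-1\}$ which is not good, and $\sigma=M$ if there is none. The event $\{n<\sigma\}$ belongs to $\mathcal F_{t_n}$. On this event we take the following two steps. No other extra jump is made.

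*Pairing at time $t_n$.* For each ordered pair $(a,a')$ with $a=a'$ or $a\sim a'$, choose $q$ couples $(i,j)$ with $\xi^i_{t_n}\in Q_a$ and $\xi^j_{t_n}\in Q_{a'}$, by a fixed rule which uses no index twice. This is possible because each cell must supply at most $(2D+2)q\leqslant\alpha\nu$ particles.

*Selection at time $t_{n+1}$.* Consider a couple $(i,j)$ attached to $(a,a')$, and put $(y,z)=(\xi^i_{t_{n+1}-},\xi^j_{t_{n+1}-})$. Suppose that no atom in $(t_n,t_{n+1}]$ has first index $i$ or $j$, and that $(y,z)\in Q_a\times Q_{a'}$. Then, using an independent coin, particle $i$ jumps onto particle $j$ with probability

$$\frac{N\,e^{2\lambda\ell^2}\,\Theta_n^+(y,z)}{q\;p_n(\xi^i_{t_n},y)\;p_n(\xi^j_{t_n},z)}. \tag{13}$$

Cells have diameter at most $2\ell$. By (5) and (12), the number (13) is therefore at most $C\theta$. We fix $\theta$ so that it is at most $1$.

For smooth $\psi$, define

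$$Z_0(\psi)=e_0(\psi),\qquad Z_{n+1}(\psi)=\eta^N_{t_{n+1}}(\psi)-\eta^N_{t_{n+1}-}(\psi)+e_{t_n}(P_n\psi).$$

**Proposition 3.1.** *On $\{n<\sigma\}$ and conditionally on $\mathcal F_{t_n}$, the extra jumps $y\to z$ at time $t_{n+1}$ have mean measure $N\Theta^+_n(y,z)\,dy\,dz$. Moreover $NZ_{n+1}(\psi)$ is a sum of independent centred variables bounded by $4\|\psi\|$, and its variance is at most*

$$CN\ell^2\int|\nabla\psi|^2. \tag{14}$$

*The last two assertions also hold, without conditioning, for $NZ_0(\psi)$.*

**Proof.** Given $\mathcal F_{t_n}$, the extra jump of a couple $(i,j)$, if any, is determined by $W^i$, $W^j$, the atoms with first index $i$ or $j$, and one coin. The couples are disjoint, so they act independently.

With probability $e^{-2\lambda\ell^2}$ there is no such atom in the window. In that case $(y,z)$ has density $p_n(\xi^i_{t_n},y)p_n(\xi^j_{t_n},z)$. By (13), the couple makes a jump $y\to z$ with subprobability density $(N/q)\Theta_n^+1_{Q_a\times Q_{a'}}$. Summing over the couples gives the mean measure.

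By (11), $NZ_{n+1}(\psi)$ is then the sum of the increments $\psi(z)-\psi(y)$, minus its conditional mean. Its variance is at most $N\iint\Theta_n^+(\psi(z)-\psi(y))^2$. Now (12) and (7) give (14).

Finally, $NZ_0(\psi)=\sum_i(\psi(\xi_0^i)-\mu_i(\psi))$ has variance $\frac12\sum_i\iint(\psi(z)-\psi(y))^2\mu_i(dy)\mu_i(dz)$. Use Lemma 2.3 and (7). □

Inside a window we recover the martingales of Del Moral and Miclo. For $t_n\leqslant s\leqslant t\leqslant T$ with $s<t_{n+1}$, set

$$B^{n,t}_s(\psi)=e_s(P_{s,t}\psi)-e_{t_n}(P_{t_n,t}\psi).$$

By Itô's formula and (8), this is a martingale in $s$, with jumps at most $2\|\psi\|/N$. Writing $\psi_s=P_{s,t}\psi$ and using (6), we get

$$\begin{aligned}\frac{d}{ds}\langle B^{n,t}(\psi)\rangle_s&=\frac1N\eta^N_s(|\nabla\psi_s|^2)+\frac1{N^3}\sum_{i,j}U_s(\xi^j_s)\big(\psi_s(\xi^j_s)-\psi_s(\xi^i_s)\big)^2\\&\leqslant\frac CN\,\eta^N_s\big(P_{s,t}(\psi^2+|\nabla\psi|^2)\big).\end{aligned} \tag{15}$$

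The definitions give $e_{t_{n+1}}(\psi)=B^{n,t_{n+1}}_{t_{n+1}-}(\psi)+Z_{n+1}(\psi)$. Hence, for $s$ and $t$ as above,

$$e_s(P_{s,t}\psi)=B^{n-1,t}_{t_n-}(\psi)+Z_n(P_{t_n,t}\psi)+B^{n,t}_s(\psi). \tag{16}$$

The first term is absent if $n=0$. The last is absent if $s=t_n$, and with this convention (16) also holds at $s=t=t_M$. So as long as $n\leqslant\sigma$, the residual consists of the noise of two windows only.

## 4. Quantitative convergence results

We first control the number of particles in a small region during one window.

**Lemma 4.1.** *If $f$ is smooth, $0\leqslant f\leqslant1/4$ and $t_n\leqslant s<t_{n+1}$, then*

$$\mathbb E\big[\exp(N\eta^N_s(f))\mid\mathcal F_{t_n}\big]\leqslant\exp\big(4N\eta^N_{t_n}(P_{t_n,s}f)\big).$$

**Proof.** For $t_n\leqslant r\leqslant s$ put $v_r=2e^{2\lambda(s-r)}P_{r,s}f$. Then $0\leqslant v_r\leqslant4P_{r,s}f\leqslant1$ and $(\partial_r+L_r)v_r=-2\lambda v_r$. Write $v^i=v_r(\xi^i_r)$. The drift of $F_r=\prod_i(1+v^i)$, divided by $F_r$, is

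$$-2\lambda\sum_i\frac{v^i}{1+v^i}+\frac1N\sum_{i,j}U_r(\xi^j_r)\frac{v^j-v^i}{1+v^i}\leqslant-\lambda\sum_iv^i+\lambda\sum_jv^j=0.$$

So $F$ is a bounded supermartingale. Conclude with $e^f\leqslant1+2f$ and $1+v\leqslant e^v$. □

We will use Bernstein's inequality and its martingale form (van de Geer, 1995, Lemma 2.1). For a square integrable martingale $\mathcal M$ starting from $0$, with jumps bounded by $k$ and total predictable bracket $\langle\mathcal M\rangle$, the latter gives

$$\mathbb P\big(\sup|\mathcal M|>x,\ \langle\mathcal M\rangle\leqslant v\big)\leqslant2\exp\Big(-\frac{x^2}{2(v+kx)}\Big). \tag{17}$$

**Lemma 4.2.** *Let $[\psi]\leqslant1$, $n<M$ and $t_{n+1}\leqslant t\leqslant T$. Let $Y$ be any of*

$$|Z_0(\psi)|,\qquad1_{\{n<\sigma\}}|Z_{n+1}(\psi)|,\qquad1_{\{n<\sigma\}}\sup_{t_n\leqslant s<t_{n+1}}|B^{n,t}_s(\psi)|.$$

*Then $\mathbb EY^2\leqslant C\ell^d/N$, and $\mathbb P(Y>\varepsilon\ell^d)\leqslant3e^{-c\varepsilon^2\nu}$ for $0<\varepsilon\leqslant1$.*

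**Proof.** The quantity (14) is at most $C\nu$. This and Bernstein's inequality settle the first two cases.

For the third, put $H=\ell^2P_{t_{n+1},t}(\psi^2+|\nabla\psi|^2)$, so that $0\leqslant H\leqslant2$ and $\int H\leqslant C\ell^d$. By (15), the total bracket of $NB^{n,t}(\psi)$ is at most $CR$, where

$$R=\ell^{-2}\int_{t_n}^{t_{n+1}}N\eta^N_s(P_{s,t_{n+1}}H)\,ds.$$

On $\{n<\sigma\}$, Jensen's inequality for the time average, Lemma 4.1 and (12) give

$$\mathbb E[e^{R/8}\mid\mathcal F_{t_n}]\leqslant\exp\Big(\frac N2\int\rho_nH\Big)\leqslant e^{C\nu}.$$

Thus $R$ has conditional mean at most $C\nu$, and it exceeds a suitable constant multiple of $\nu$ with conditional probability at most $e^{-\nu}$. Doob's inequality gives the moment bound. Inequality (17) with $x=\varepsilon\nu$ gives the tail bound. □

**Proposition 4.3.** *If $\ell_0$ is small enough and $A$ large enough, then $\mathbb P(\sigma<M)\leqslant N^{-2}$.*

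**Proof.** Fix $m<M$ and $\varepsilon\in(0,1]$. Let $\mathcal H$ consist of the functions $\phi_a$, the functions $P_mw_{aa'}$, and the functions $\ell^dp_m(\cdot,y)$ with $y$ in a minimal $\ell^{d+2}$-net of $E$. All satisfy $[\psi]\leqslant C$, by Lemmas 2.1 and 2.2. Since $\ell^{-d}\leqslant N$, there are at most $CN^{d+2}$ of them, and $M\leqslant TN^2$. Let $\Omega_m$ be the event that

$$|e_s(P_{s,t_m}\psi)|\leqslant\varepsilon\ell^d\qquad\text{for all }s\leqslant t_m\text{ and all }\psi\in\mathcal H.$$

By (16), Lemma 2.1(i) and Lemma 4.2,

$$\mathbb P(\{\sigma\geqslant m\}\setminus\Omega_m)\leqslant CN^{d+4}e^{-c\varepsilon^2\nu}. \tag{18}$$

We claim that $m$ is good on $\Omega_m$. For a nonnegative $\psi\in\mathcal H$, put

$$x(s)=\eta^N_s(P_{s,t_m}\psi),\qquad\bar x(s)=x(s)-e_s(P_{s,t_m}\psi)+\varepsilon\ell^d.$$

On $\Omega_m$ we have $0\leqslant x\leqslant\bar x\leqslant x+2\varepsilon\ell^d$. By (8), $\bar x$ is absolutely continuous, with $\bar x(0)=\eta_0P_{0,t_m}(\psi)+\varepsilon\ell^d$ and $|\bar x'|\leqslant\lambda x\leqslant\lambda\bar x$. Therefore

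$$e^{-\lambda T}\eta_0P_{0,t_m}(\psi)-2\varepsilon\ell^d\leqslant\eta^N_{t_m}(\psi)\leqslant e^{\lambda T}\big(\eta_0P_{0,t_m}(\psi)+\varepsilon\ell^d\big).$$

Taking $\psi=\phi_a$ gives the first condition in (12), provided $\varepsilon\leqslant\alpha/2$. Taking $\psi=\ell^dp_m(\cdot,y)$ gives $\rho_m\leqslant\beta-1$ on the net. We also have $|g_m|\leqslant\varepsilon$ on the net, and $|e_{t_m}(P_mw_{aa'})|\leqslant\varepsilon\ell^d$. By (4), $\rho_m$ and $g_m$ are $C\ell^{-d-1}$-Lipschitz. Hence

$$\|\rho_m\|\leqslant\beta-1+C\ell,\qquad\ell^d\|\Theta_m\|\leqslant C(\varepsilon+\ell).$$

The claim follows once $\varepsilon$ and $\ell_0$ are fixed small enough.

So (18) bounds $\mathbb P(\sigma=m)$. The sum over $m$ is at most $CN^{d+6-c\varepsilon^2A}$. For $A$ large this is at most $N^{-2}$ for all $N\geqslant2$. □

**Theorem 4.4.** *Under* (H1)–(H3) *and* (9), *the system of Section 3 satisfies*

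$$\mathcal E(\xi)\leqslant\frac{C\ell}{\sqrt N},\qquad\mathbb EJ_T\leqslant C_1\sqrt N\,\ell^{-2-d/2},$$

*where $C$ and $C_1$ do not depend on $N$ or $\ell$.*

**Proof.** Let $\varphi\in\mathscr D$ and apply (16) with $s=t$ and $\psi=\varphi$. By (15), each of the two martingale terms has second moment at most $C\ell^2/N$. By (14) and (6), so does $1_{\{\sigma\geqslant n\}}Z_n(P_{t_n,t}\varphi)$. Since $|e_t(\varphi)|\leqslant C$ and $\ell\geqslant1/N$, Proposition 4.3 gives

$$\mathbb E|e_t(\varphi)|\leqslant\frac{C\ell}{\sqrt N}+C\,\mathbb P(\sigma<M)\leqslant\frac{C\ell}{\sqrt N}.$$

Lemma 2.4 yields the first bound.

For fixed $y$ and $z$, definition (10) and Lemmas 2.1 and 2.2 show that $\ell^{2d}\Theta_n(y,z)=e_{t_n}(\psi)$ for a deterministic $\psi$ with $[\psi]\leqslant C$. By (16) and Lemma 4.2,

$$\mathbb E\big[1_{\{n<\sigma\}}|\Theta_n(y,z)|\big]\leqslant C\ell^{-2d}(\ell^d/N)^{1/2}.$$

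The function $\Theta_n$ vanishes outside a fixed set of volume at most $C\ell^d$. By Proposition 3.1, the mean number of extra jumps at time $t_{n+1}$ is thus at most $C\sqrt N\ell^{-d/2}$. There are $T/\ell^2$ such times. □

**Proof of Theorem 1.1(b).** Put

$$\ell_*=C_2\max\{h(N,K),(\log N/N)^{1/d}\},\qquad C_2=\max\{1,A^{1/d},C_1^{2/(d+4)}\}.$$

If $\ell_*>\ell_0/2$, the required bound has order $N^{-1/2}$. It holds without extra jumps, by Theorem 4.2 and Section 5.3.2 of Del Moral and Miclo (2000a).

Otherwise $h(N,K)<1$, and we can choose $\ell\in[\ell_*,2\ell_*]$ such that $T/\ell^2$ is an integer. Then (9) holds and $C_1\sqrt N\ell^{-2-d/2}\leqslant K$. Apply Theorem 4.4. □

**Remark 4.5.** Let $\gamma_t(\varphi)$ be the numerator in (1). It equals $\eta_t(\varphi)\exp\int_0^t\eta_s(U_s)\,ds$. Replacing $\eta$ by $\eta^N$ in this expression gives an estimate with $\mathbb L^1$ error at most $e^{\lambda T}(1+\lambda T)\mathcal E(\xi)$ for $\varphi\in\mathscr D$. So the upper bound also holds for the unnormalized measures.

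## 5. Lower bounds for arbitrary steering rules

Now let $\xi$ be any steered system with $\mathbb EJ_T\leqslant K$. The scale $\ell\leqslant\ell_0$ is no longer subject to (9). Put

$$\Sigma_t=\sum_{a\in S}\mathbb E|\eta^N_t(\phi_a)-\eta_t(\phi_a)|.$$

The first lemma is Bakhvalov's argument, and does not use the dynamics.

**Lemma 5.1.** *We have $\Sigma_t\leqslant C\ell^{-1-d/2}\mathcal E(\xi)$ for all $t\leqslant T$. Moreover $\mathcal E(\xi)\geqslant cN^{-1/2-1/d}$.*

**Proof.** The bumps have disjoint supports, so $c\ell\sum_a\pm\phi_a\in\mathscr D$ for every choice of signs. Average over independent uniform signs. The Khintchine and Cauchy–Schwarz inequalities give

$$\mathcal E(\xi)\geqslant c\ell\,\mathbb E\Big[\Big(\sum_a(\eta^N_t(\phi_a)-\eta_t(\phi_a))^2\Big)^{1/2}\Big]\geqslant c\ell^{1+d/2}\Sigma_t.$$

For the second assertion, take for $\ell$ a small constant multiple of $N^{-1/d}$, so that there are at least $2N$ cells. At least half of them are empty, and $\eta_t(\phi_a)\geqslant c\ell^d$ for every $a$. Hence $\Sigma_t\geqslant c$. □

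The next estimate says that fluctuations at scale $\ell$ reappear within a time $\ell^2$, unless enough jumps are spent against them.

**Proposition 5.2.** *Let $\ell_0$ be small enough. If $\nu\geqslant1$ and $0\leqslant s<t=s+\ell^2\leqslant T$, then*

$$\Sigma_s+\Sigma_t+\frac1N\mathbb E(J_t-J_s)\geqslant\frac c{\sqrt\nu}.$$

**Proof.** Let $\bar\xi$ be the system on $[s,t]$ which starts from $\xi_s$, has the same fitness, Brownian motions and Poisson measure, and makes no extra jump. Put $G_a=\sum_i\phi_a(\bar\xi^i_t)$.

We first compare the two systems. Mark the index $i$ as soon as $\xi^i$ makes an extra jump after time $s$, or an atom $(r,i,j,v)$ occurs with $j$ already marked. By induction over the successive events, unmarked particles have the same position in both systems. The number $R_r$ of marked indices satisfies

$$\mathbb ER_r\leqslant\mathbb E(J_r-J_s)+\lambda\int_s^r\mathbb ER_u\,du.$$

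So $\mathbb ER_t\leqslant e^{\lambda T}\mathbb E(J_t-J_s)$. Since $\sum_a\phi_a\leqslant1$, it follows that

$$\sum_a\mathbb E|G_a-N\eta_t(\phi_a)|\leqslant N\Sigma_t+2e^{\lambda T}\,\mathbb E(J_t-J_s). \tag{19}$$

We next bound the left side from below. Let $\mathcal I$ be the set of indices which appear, in either position, in no atom of $(s,t]$. Then $\mathbb P(i\notin\mathcal I)\leqslant2\lambda\ell^2$. Let $\mathcal G$ be generated by $\mathcal F_s$, the atoms of $(s,t]$, and the increments on $[s,t]$ of the $W^i$ with $i\notin\mathcal I$. Given $\mathcal G$, the positions $\bar\xi^i_t$ with $i\notin\mathcal I$ are fixed. The others are independent, with laws $P_{s,t}(\xi^i_s,\cdot)$.

If $\phi_a(x)>0$, then by (5) the law $P_{s,t}(x,\cdot)$ gives mass at least $c$ to $B(z_a,\ell/8)$, where $\phi_a=1$. It also gives mass at least $c$ to $B(z_a,\ell/2)\setminus B(z_a,\ell/4)$, where $\phi_a=0$. Consequently

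$$v_a:=\operatorname{Var}(G_a\mid\mathcal G)\geqslant cY_a,\qquad\text{where }Y_a=\sum_{i\in\mathcal I}\phi_a(\xi^i_s).$$

A sum of independent centred variables bounded by $1$, with variance $v$, has fourth moment at most $3v^2+v$. By Hölder's inequality its first absolute moment is at least $v/\sqrt{3v+1}$. Also $\mathbb E|G-x|\geqslant\frac12\mathbb E|G-\mathbb EG|$ for every integrable $G$ and every real $x$. Hence

$$\mathbb E\big[\,|G_a-N\eta_t(\phi_a)|\mid\mathcal G\big]\geqslant\frac{v_a}{2\sqrt{3v_a+1}}.$$

Since $\nu\geqslant1$ and $N\eta_s(\phi_a)\geqslant c\nu$, this is at least $c\sqrt\nu$ whenever $Y_a\geqslant\frac12N\eta_s(\phi_a)$. By Markov's inequality, the mean number of cells where that condition fails is at most

$$\frac C\nu\sum_a\mathbb E|Y_a-N\eta_s(\phi_a)|\leqslant C\ell^{-d}(\Sigma_s+2\lambda\ell^2).$$

For $\ell_0$ small, the left side of (19) is therefore at least $\sqrt\nu\,\ell^{-d}(c-C\Sigma_s)$. Divide by $N$ and use $\sqrt\nu\,\ell^{-d}/N=\nu^{-1/2}\leqslant1$. □

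**Proof of Theorem 1.1(a).** Let $N^{-1/d}\leqslant\ell\leqslant\ell_0$. The interval $(0,T]$ contains at least $T/(2\ell^2)$ disjoint windows $(s,t]$ of length $\ell^2$. One of them satisfies $\mathbb E(J_t-J_s)\leqslant2K\ell^2/T$. Proposition 5.2 and Lemma 5.1 give

$$\mathcal E(\xi)\geqslant\frac\ell{\sqrt N}\Big(c-C\,\frac{K\ell^{2+d/2}}{\sqrt N}\Big). \tag{20}$$

By (3), $K\,h(N,K)^{2+d/2}\leqslant\sqrt N$. Take $\ell=\varepsilon h(N,K)$, with a constant $\varepsilon\leqslant\ell_0$ so small that the bracket in (20) is at least $c/2$.

If $\ell\geqslant N^{-1/d}$, then (20) gives $\mathcal E(\xi)\geqslant c\,h(N,K)/\sqrt N$. If $\ell<N^{-1/d}$, the same bound follows from the second assertion of Lemma 5.1. That assertion also supplies the other term of the maximum. □

**Remark 5.3.** The lower bound is not due to exceptional times. Integrating Proposition 5.2 over $s$, and the proof of Lemma 5.1 over $t$, gives the same bound for

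$$\sup_{\varphi\in\mathscr D}\ \frac1T\int_0^T\mathbb E|\eta^N_t(\varphi)-\eta_t(\varphi)|\,dt.$$

**Remark 5.4.** The logarithm in Theorem 1.1(b) comes from requiring (12) in all cells at once. We do not know whether it can be removed for $K$ of order $N^{1+2/d}$. Nor have we determined the optimal exponent for test functions with more than one bounded derivative.
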